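# Dense Two-Layer Networks Provably Simulate Softmax Mixtures of Experts at a Dimension-Free Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts (MoE) layer combines its experts through a softmax router. The softmax divides by an input-dependent sum, an operation that a dense two-layer network lacks. We study the cost of doing without it, for Gaussian inputs and router logits of standard deviation at most $B$. We first show that, for large $B$, some such layers force every dense ReLU network with mean error $\varepsilon$ to have path norm at least $\varepsilon^{-cB^2}$. We then show that every such layer whose experts have bounded path norm is simulated to mean error $\varepsilon$ by a dense ReLU network of width and path norm at most $(2B/\varepsilon)^{CB^2\log 2B}$. This bound is polynomial in $1/\varepsilon$ and independent of the input dimension, the output dimension and the number of experts. The two results determine the exponent of $1/\varepsilon$ up to a factor $O(\log B)$. They also apply to softmax attention over a fixed context.

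## 1 Introduction

An MoE layer (Jacobs et al., 1991) outputs a weighted average of expert networks, with weights given by a softmax of affine scores. Such layers are routinely compared with dense layers and distilled into them (Fedus et al., 2022). Before asking whether a dense student can be trained to imitate an MoE, one should know whether a small dense imitation exists.

The classical theory does not answer this question. Dimension-free approximation rates hold for functions of bounded Fourier norm (Barron, 1993). The numerator and denominator of a softmax are sums of ridge functions, but this gives no control on the Fourier norm of their ratio. General results on Lipschitz or compositional targets give sizes that are superpolynomial in the accuracy. For some simple targets, polynomial dependence on both dimension and accuracy is impossible (Safran et al., 2019).

We therefore ask whether every softmax layer with logits of bounded scale can be simulated by a dense two-layer network of size $\mathrm{poly}(1/\varepsilon)$, whatever its dimension and number of experts. If it can, we ask for the exponent.

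**Contributions.** We answer the first question positively, and the second up to a logarithmic factor. Let $S(B,\varepsilon)$ be the worst-case size needed for mean error $\varepsilon$ under Gaussian inputs, when the logits have standard deviation at most $B$. For $B$ above an absolute constant and $\varepsilon$ below one,

$$\varepsilon^{-cB^2}\ \le\ S(B,\varepsilon)\ \le\ (2B/\varepsilon)^{CB^2\log 2B}.$$

The lower bound shows that softmax gates have no uniform Barron-type norm bound. The upper bound shows that a dimension-free polynomial rate holds nonetheless. We know of no earlier bound for this class that is polynomial in $1/\varepsilon$, even with polynomial factors in the dimension and the number of experts allowed.

**Notation.** Throughout, $x\sim\mathcal N(0,I_d)$, $|\cdot|$ is the Euclidean norm, and $\|f\|_p=(\mathbb E|f(x)|^p)^{1/p}$. The imaginary unit is $\mathrm i$. The orthogonal projection of $x$ onto a subspace $V$ is $x_V$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

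## 2 Related Works

**Expressivity of Mixtures of Experts.** Baykal et al. (2022) compared sparsely activated and dense networks on Lipschitz targets. Boix-Adserà and Rigollet (2025) separated MoE layers of different granularity, and Wang and E (2025) identified structured tasks that MoEs approximate efficiently. For softmax attention, Choromanski et al. (2021) and Alman and Song (2023) approximate the numerator and denominator by feature expansions and then divide. The division is the operation that we must remove.

**Shallow Approximation and Depth Separation.** Compositions of Barron functions can have exponentially large Barron norm (Lee et al., 2017), and depth three can be exponentially more efficient than depth two (Eldan and Shamir, 2016). The closest upper bounds are those of Hsu et al. (2021) for Lipschitz functions and Venturi et al. (2022) for deeper networks with bounded weights, both on bounded domains. They are polynomial in the dimension at each fixed $\varepsilon$, with an exponent polynomial in $1/\varepsilon$. The closest lower bound is that of Safran et al. (2024) for approximating the maximum function to high accuracy. Our hard instance is a soft relative of that function. Dogariu and Bruna (2026) derive width lower bounds for score functions from ranks of Hermite tensors.

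**Techniques.** Our lower bound uses the correlation method of Hajnal et al. (1993). Inverting a function by a Neumann series around a smoother one goes back to proofs of Wiener's lemma (Newman, 1975). We make such a series converge by recentering it with a Kalman filter, in the spirit of stochastic localization (Eldan, 2013). Combining degree truncation with an $\ell_1$ bound on low-degree coefficients follows Mansour's (1995) treatment of DNF formulas.

## 3 Problem Setting and Preliminaries

### 3.1 Dense Networks

**Definition 3.1 (Size).** A *dense network* is a map $N:\mathbb R^d\to\mathbb R^{d'}$ of the form

$$N(x)=\sum_{i=1}^W c_i\,\mathrm{ReLU}(a_i\cdot x+b_i).$$

Its *width* is $W$, and its *path norm* is $\sum_i|c_i|(|a_i|+|b_i|)$. Its *size* is the larger of the two.

### 3.2 Structure of the MoE Layer

A *router of scale $B$* consists of vectors $w_1,\dots,w_k$ with $|w_j|\le B$ and arbitrary real biases $\beta_j$. Its *gates* are

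$$g_j(x)=\frac{e^{w_j\cdot x+\beta_j}}{Z(x)},\qquad Z(x)=\sum_{l=1}^k e^{w_l\cdot x+\beta_l}.$$

**Assumption 3.2 (Teacher Layer).** The teacher is $F(x)=\sum_{j=1}^k g_j(x)f_j(x)$. Its router has scale $B\ge1$, and each expert $f_j$ is a dense network of arbitrary width and path norm at most $1$.

No separation, orthogonality or load balance is assumed. Constant experts give softmax attention with query $x$, keys $w_j$ and values $f_j$. Other Gaussian input laws reduce to this setting by whitening.

### 3.3 Cost of Simulation

**Definition 3.3.** $S(B,\varepsilon)$ is the infimum of those $S$ with the following property. For all $d,d',k$, every $F$ satisfying Assumption 3.2 admits a dense network $N$ of size at most $S$ with $\|F-N\|_1\le\varepsilon$.

## 4 Main Results

We first show that the exponent must grow with the router scale, and then give a nearly matching construction.

### 4.1 Limitations of Dense Networks

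#### 4.1.1 Main Theorem

**Example 4.1.** Let $t=B/2$, let $p=\mathbb P[z>t]$ for $z\sim\mathcal N(0,1)$, and let $r=\lceil1/p\rceil$. The input consists of $n$ blocks of $r$ coordinates $x_{il}$. One expert has logit $0$ and output $1$. Each pair $(i,l)$ has an expert with logit $B(x_{il}-t)-\log n$ and output $0$. Thus

$$F(x)=\Big(1+\frac1n\sum_{i=1}^nY_i\Big)^{-1},\qquad Y_i=\sum_{l=1}^r e^{B(x_{il}-t)}.$$

**Theorem 4.2.** There are absolute constants $B_0,c>0$ with the following property. Let $B\ge B_0$ and $\varepsilon\le e^{-22}$, and take $n=\lfloor\log(1/\varepsilon)/11\rfloor$ in Example 4.1. Every dense network $N$ with $\|F-N\|_1\le\varepsilon$ has path norm at least $\varepsilon^{-cB^2}$, whatever its width.

For fixed $B$, this teacher has only $O(\log(1/\varepsilon))$ experts.

#### 4.1.2 Proof Sketch

In each block, consider the event that no coordinate exceeds $t$. This event changes the law of $Y_i$ by a constant amount. Yet its centered indicator has correlation only $e^{-\Omega(B^2)}$ with any plane wave, since the exceedance may occur at any of $r$ coordinates.

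We test against the product of these $n$ centered indicators. Its correlation with a neuron is $e^{-\Omega(nB^2)}$. Its correlation with $F$ is at least $e^{-O(n)}$, because $F$ is a positive mixture of products over the blocks. Appendix B gives the proof.

### 4.2 Simulation of the MoE Layer

#### 4.2.1 Main Theorem

**Theorem 4.3.** Under Assumption 3.2, for every $\varepsilon\in(0,1/2]$ there is a dense network $N$ with $\|F-N\|_1\le\varepsilon$ and size at most

$$(2B/\varepsilon)^{CB^2\log 2B}.$$

**Remark 4.4.** Suppose $|F|\le1$, as for attention with values in the unit ball. Projecting the output of $N$ onto that ball then gives mean squared error at most $2\varepsilon$.

#### 4.2.2 Proof Sketch

Put $L\asymp\log(2B/\varepsilon)$. Hermite truncation meets two obstacles. A polynomial of degree $n$ may require $d^{\Omega(n)}$ ridge functions. Moreover, even one logistic gate requires degree of order $\log^2(1/\varepsilon)$ (see Goel et al., 2020), so a cost of $C^n$ would still be superpolynomial. The proof has four phases.

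**Phase I (Smoothing).** We expand $1/Z(x)$ around two noisy copies of $x$, with noise of order $1/B$. The plain Neumann series can diverge, because ratios of partition functions have lognormal tails. After each term, we therefore observe the noise along the router vectors in that term and recenter. The series then converges geometrically. It expresses each gate through terms

$$e^{\mathrm i\xi\cdot x}\,(P_\rho\Psi_1)(x)\,(P_\rho\Psi_2)(x),$$

where $P_\rho$ is Gaussian smoothing and each $\Psi_a$ is a modulated product of square roots of gates. The plane wave carries the high frequencies.

**Phase II (Ridge Expansion).** The Hermite expansion of $\Psi_a$ up to degree $n$ is a combination of ridge polynomials with total coefficient at most $(CB)^n$. To prove this, we differentiate repeatedly and record the span of the router vectors that appear. Derivatives inside the span are integrated by parts. Derivatives outside it produce mutually orthogonal vectors, and their orthogonality offsets the factorial growth caused by $1/Z$.

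**Phase III (Truncation).** Smoothing allows truncation at degree $n=O(B^2L)$. The squares $|\Psi_a|^2$ are products of probabilities, so the truncation errors can be summed without a factor depending on $k$. This is the reason for using two noisy copies.

**Phase IV (Sampling).** We multiply by the experts, convert the resulting terms to ReLU neurons, and subsample.

Appendix C gives the proof.

## 5 Conclusion

Under Gaussian inputs, a softmax MoE layer can be replaced by a dense two-layer network whose size is polynomial in the accuracy and independent of the dimension and the number of experts. The exponent is the variance $B^2$ of the router logits, up to a logarithmic factor.

**Implications and Future Directions.** At a fixed router scale, adding experts cannot make a layer arbitrarily hard to imitate, whereas sharpening the router can. Three matters remain open. Our exponents differ by a factor $O(\log B)$. We do not determine the rate for squared error without output projection, or for width when the weights are unrestricted. Finally, Theorem 4.3 is an existence result and does not show that training finds the network.

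## A Preliminaries

### A.1 Hermite Polynomials

Let $h_m$ be the orthonormal Hermite polynomials, and let $\Pi_m$ be the projection onto Hermite degree $m$. With $y$ an independent copy of $x$, the Ornstein–Uhlenbeck operator is

$$P_\rho f(x)=\mathbb E_y f\big(\rho x+\sqrt{1-\rho^2}\,y\big)=\sum_m\rho^m\Pi_mf(x).$$

We use the following standard facts (Janson, 1997; Indritz, 1961). In the first two, $f$ is smooth with bounded derivatives of all orders.

- **(H1)** $\mathbb E[\partial_{v_1}\cdots\partial_{v_q}f]=\mathbb E\big[f(x)\prod_{t\le q}v_t\cdot(x+\mathrm iy)\big]$.
- **(H2)** If $\mathbb E[\partial_u^mf]=\sum_ic_i(v_i\cdot u)^m$ for all $u$, with $|v_i|=1$, then $\Pi_mf=(m!)^{-1/2}\sum_ic_ih_m(v_i\cdot x)$.
- **(H3)** If $q$ is a homogeneous polynomial of degree $m$, and $\|q\|_F$ is the Frobenius norm of its symmetric coefficient tensor, then $\|\Pi_mq\|_2^2=m!\,\|q\|_F^2$.
- **(H4)** $|h_m(z)|\le e^{z^2/4}$, $h_m'=\sqrt m\,h_{m-1}$, and $\|h_m\|_p\le(p-1)^{m/2}$ for $p\ge2$.

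### A.2 Softmax Gates

**Lemma A.1.** Consider a router of scale $B$.

(a) Each $\log g_j$ is concave and $2B$-Lipschitz, and its Laplacian is at least $-B^2$.

(b) Let $\eta$ be a centered Gaussian vector with covariance at most $\tau^2I$. For every $y$, and every $q\le0$ or $q\ge1$,

$$\mathbb E\big(Z(y+\eta)/Z(y)\big)^q\le e^{q^2B^2\tau^2/2}.$$

*Proof.* The gradient and Hessian of $\log Z$ are the mean and covariance of $w_l$ under the probabilities $g_l$. This gives (a). For (b), apply Jensen's inequality to $Z(y+\eta)/Z(y)=\sum_lg_l(y)e^{w_l\cdot\eta}$. ∎

### A.3 Subsampling

**Lemma A.2 (Maurey; see Barron, 1993).** A dense network of path norm $M$ is within $M/\sqrt W$ in $L^2$ of one with width $W$ and path norm at most $M$.

*Proof.* The network is $M$ times a convex combination of neurons with $|c|=|a|+|b|=1$. Each has $L^2$ norm at most $1$. Average $W$ independent draws from this combination. ∎

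## B Proof of the Limitations of Dense Networks

Take $B_0$ large enough that $t\ge1$ and $p\le1/100$. Then $1\le rp\le1.01$. Define

$$T_i=(1-p)^{-r}\,\mathbf 1\{\max_lx_{il}\le t\}-1,\qquad T=\prod_{i=1}^nT_i .$$

The $T_i$ are independent and centered, and $|T_i|\le2$. For any bounded function $f$ of block $i$,

$$\mathbb E[T_if]=\mathbb E\big[f\mid\max_lx_{il}\le t\big]-\mathbb Ef.\tag{1}$$

### B.1 Correlation with the Teacher

**Lemma B.1.** $\mathbb E[TF]\ge e^{-9n}$.

*Proof.* We have $F=n\int_0^\infty e^{-nu}\prod_ie^{-uY_i}\,du$. Let $\alpha_-(u)$ and $\alpha_+(u)$ be the expectations of $\exp(-ue^{B(z-t)})$ conditional on $z\le t$ and on $z>t$. By (1),

$$\mathbb E[TF]=n\int_0^\infty e^{-nu}\Delta(u)^n\,du,\qquad \Delta=\alpha_-^r-\big((1-p)\alpha_-+p\alpha_+\big)^r .$$

Since $\alpha_-\ge e^{-u}\ge\alpha_+$, the integrand is nonnegative.

Let $\phi$ be the standard normal density. Mills' inequality $p\ge t\phi(t)/(1+t^2)$ gives

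$$\mathbb E\big[e^{B(z-t)}\mathbf 1\{z\le t\}\big]\le\phi(t)\int_0^\infty e^{-(B-t)v}dv=\frac{\phi(t)}t\le2p .$$

For $u\in[1,2]$, it follows that $\alpha_-\ge1-5p$ and $\alpha_+\le e^{-1}\le\alpha_-/2$. Hence

$$\Delta(u)\ge(1-5p)^r\big(1-(1-p/2)^r\big)\ge e^{-7}.$$

Integrating over $[1,2]$ proves the claim. ∎

### B.2 Correlation with a Neuron

**Lemma B.2.** Let $\delta=CBe^{-B^2/16}$. If $n\ge2$ and $|a|+|b|\le1$, then

$$|\mathbb E[T\,\mathrm{ReLU}(a\cdot x+b)]|\le(2\delta)^{n/2}.$$

*Proof.* Let $\chi$, $\chi_-$ and $\chi_+$ be the characteristic functions of $z$, of $z$ given $z\le t$, and of $z$ given $z>t$. Both conditional laws have first absolute moment $O(B)$. Thus

$$|\chi_-(\omega)-\chi(\omega)|=p\,|\chi_-(\omega)-\chi_+(\omega)|\le CBp\min(1,|\omega|).$$

The laws of $z$ and of $z$ given $z\le t$ both dominate a constant multiple of the uniform law on $[-1,1]$. So $|\chi(\omega)|$ and $|\chi_-(\omega)|$ are at most $e^{-c\min(1,\omega^2)}$.

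For $\xi\in\mathbb R^r$, put $u_l=\min(1,|\xi_l|)$. Telescoping and Cauchy–Schwarz give

$$\Big|\prod_l\chi_-(\xi_l)-\prod_l\chi(\xi_l)\Big|\le CBp\,e^{-c|u|^2}\sum_lu_l\le CBp\sqrt r\le\delta,$$

where the last step uses $p\le e^{-B^2/8}$. By (1) and independence, $|\mathbb E[Te^{\mathrm i\xi\cdot x}]|\le\delta^n$ for every $\xi\in\mathbb R^{nr}$.

Put $\ell=a\cdot x+b$. Since $n\ge2$, we have $\mathbb ET=\mathbb E[T\ell]=0$. Also

$$\mathrm{ReLU}(\ell)=\frac\ell2+\frac1\pi\int_0^\infty\frac{1-\cos\omega\ell}{\omega^2}\,d\omega .$$

Finally, $|\mathbb E[T(1-\cos\omega\ell)]|\le\min(\delta^n,2^n\omega^2)$. Integrating this bound gives $\frac2\pi(2\delta)^{n/2}$. ∎

**Proof of Theorem 4.2.** Let $M$ be the path norm of $N$. The two lemmas give

$$e^{-9n}\le2^n\varepsilon+M(2\delta)^{n/2}.$$

Our choice of $n$ ensures $2^n\varepsilon\le e^{-9n}/2$. Therefore $M\ge\frac12e^{-9n}(2\delta)^{-n/2}\ge e^{nB^2/40}$ when $B_0$ is large enough. Since $n\ge\log(1/\varepsilon)/22$, the theorem follows. ∎

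## C Proof of the Simulation Theorem

The four subsections follow the four phases of Section 4.2.2. They use one class of functions.

**Definition C.1.** A *gate monomial* is a function

$$\Psi(x)=e^{\mathrm i\omega\cdot x}\prod_iG_i(x)^{\alpha_i},$$

where $\omega$ is real, the product is finite, $\alpha_i>0$, and each $G_i$ is a gate of some router of scale $B$. The routers may differ between factors. The *order* of $\Psi$ is $\sum_i\alpha_i$.

### C.1 Smoothing

**Lemma C.2.** There is an absolute constant $\theta\in(0,1/5]$ with the following property. Put $\sigma=\theta/(4B)$ and $\rho=\sqrt{1-\sigma^2}$. For every integer $L\ge1$, there are finite complex measures $\nu_1,\dots,\nu_k$ on triples $(\xi,\Psi_1,\Psi_2)$, where $|\xi|\le CBL^2$ and $\Psi_1,\Psi_2$ are gate monomials of order at most $L$, such that

$$\sum_j\Big\|g_j-\int e^{\mathrm i\xi\cdot x}\,P_\rho\Psi_1\,P_\rho\Psi_2\,d\nu_j\Big\|_1\le Ce^{-L},\tag{2}$$

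$$\sum_j\int|\Psi_a(y)|^2\,d|\nu_j|\le e^{CL}\qquad\text{for all }y\in\mathbb R^d,\ a=1,2.\tag{3}$$

*Proof.* **Step 1: two noisy copies.** Let $z^1,z^2$ be standard Gaussian vectors, independent of each other and of $x$. With $\kappa=2\rho/(1+\rho^2)\le1$, set

$$X^a=\kappa(\rho x+\sigma z^a),\qquad \bar X=\tfrac12(X^1+X^2),\qquad D=(X^1-x,\ X^2-x)\in\mathbb R^{2d}.$$

The covariance of $X^a-x$ with $\bar X$ is $\big(\kappa^2(1+\rho^2)/2-\kappa\rho\big)I=0$. So $D$ and $\bar X$ are independent, and together they determine $x,X^1,X^2$. Each coordinate of $D$ has variance $\sigma^2+(\kappa-\rho)^2\le2\sigma^2$. Hence $\mathrm{Cov}(D)\preceq\tau^2I$, where $\tau=2\sigma=\theta/(2B)$.

For an ordered pair $\pi=(j,l)$, write $g_\pi=g_jg_l$. Then $\sum_\pi g_\pi=1$. For $\mu=(\mu^1,\mu^2)\in\mathbb R^{2d}$, put $\bar\mu=(\mu^1+\mu^2)/2$ and

$$Q_\pi^\mu=\sqrt{g_\pi(X^1-\mu^1)\,g_\pi(X^2-\mu^2)},\qquad U^\mu=\frac{Z(X^1-\mu^1)\,Z(X^2-\mu^2)}{Z(x)^2}.$$

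Define two linear forms on $\mathbb R^{2d}$:

$$\lambda_\pi(v)=-\tfrac12(w_j+w_l)\cdot(v^1+v^2),\qquad \lambda'_\pi(v)=w_j\cdot v^1+w_l\cdot v^2 .$$

Substituting $X^a-\mu^a=x+(D-\mu)^a$ gives, for every $\mu$,

$$g_\pi(x)=Q^\mu_\pi\,e^{\lambda_\pi(D-\mu)}\,U^\mu,\qquad U^\mu=1+\sum_\pi g_\pi(x)\big(e^{\lambda'_\pi(D-\mu)}-1\big).\tag{4}$$

**Step 2: the recentered expansion.** A *history* of length $J$ is a sequence $H=(\pi_t,s_t)_{t\le J}$, with pairs $\pi_t$ and points $s_t\in\mathbb R^2$. Integration $dH$ means summing over the pairs and integrating over the points. Let $\mathcal H_{J,j}$ be the set of histories of length $J$ in which $\pi_1$ has first entry $j$.

Let $A_t=\theta^{-1}(\lambda_{\pi_t},\lambda'_{\pi_t}):\mathbb R^{2d}\to\mathbb R^2$. Its operator norm is at most $2B/\theta=1/\tau$. Starting from $\mu_0=0$ and $\Gamma_0=\mathrm{Cov}(D)$, define the Kalman recursion

$$K_t=\Gamma_{t-1}A_t^\top(I+A_t\Gamma_{t-1}A_t^\top)^{-1},\qquad \mu_t=\mu_{t-1}+K_ts_t,\qquad \Gamma_t=\Gamma_{t-1}-K_tA_t\Gamma_{t-1}.$$

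These depend only on the history. They satisfy $0\preceq\Gamma_t\preceq\tau^2I$ and $\|K_t\|\le\tau$. Since $\log g_\pi$ is $4B$-Lipschitz,

$$g_{\pi_t}(y-\mu^a_t)\le e^{2\theta|s_t|}\,g_{\pi_t}(y-\mu^a_{t-1})\quad\text{for all }y,\tag{5}$$

and the same holds with $\bar\mu$ in place of $\mu^a$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$, and put $u_t=A_t(D-\mu_{t-1})$. Define

$$R_1=e^{\lambda_{\pi_1}(D-\mu_1)},\qquad R_t=e^{\lambda_{\pi_t}(D-\mu_t)}\big(e^{\lambda'_{\pi_t}(D-\mu_{t-1})}-1\big)\quad(t\ge2),$$

$$W_H=\prod_{t\le J}Q_{\pi_t}^{\mu_t}\,R_t\,\varphi(s_t-u_t).$$

Start from $g_j=\sum_lg_{(j,l)}$. Whenever a factor $g_{\pi_t}(x)$ appears, insert $1=\int\varphi(s_t-u_t)\,ds_t$ and apply (4) with $\mu=\mu_t$. Induction gives the exact identity

$$g_j(x)=\sum_{J=1}^L\int_{\mathcal H_{J,j}}W_H\,dH+\int_{\mathcal H_{L+1,j}}W_H\,U^{\mu_{L+1}}\,dH.\tag{6}$$

**Step 3: convergence.** Given $(\bar X,D)$, generate a random history as follows. At time $t$, draw $\pi_t$ with probability $g_{\pi_t}(\bar X-\bar\mu_{t-1})$. Then set $s_t=u_t+\zeta_t$ with a fresh $\zeta_t\sim\mathcal N(0,I_2)$. Write $\mathbf E$ for expectation in this experiment.

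The law of $\pi_t$ depends only on $\bar X$ and the earlier history, and $\bar X$ is independent of $D$. Gaussian conditioning therefore shows, by induction, that $D\sim\mathcal N(\mu_t,\Gamma_t)$ given $\bar X$ and the first $t$ steps. Consequently, given $\bar X$, the earlier history and $\pi_t$, the point $s_t$ is a centered Gaussian with covariance at most $2I$.

Put $r_t=|s_t|+|\zeta_t|$. Cauchy–Schwarz separates the $s_t$ from the $\zeta_t$, and successive conditioning gives

$$\mathbf E\prod_{t\le J}e^{4r_t}\le C_1^J,\tag{7}$$

where $C_1\ge1$ is absolute and does not depend on $\theta$.

Given $\bar X$ and the history, each of the points $x$, $X^1-\mu_J^1$ and $X^2-\mu_J^2$ equals $\bar X-\bar\mu_J$ plus a centered Gaussian of covariance at most $\tau^2I$. Hölder's inequality and Lemma A.1(b) give

$$\mathbf E(U^{\mu_J})^2\le e^{36B^2\tau^2}\le2.\tag{8}$$

By log-concavity and (5),

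$$Q_{\pi_t}^{\mu_t}\le g_{\pi_t}(\bar X-\bar\mu_t)\le e^{2\theta|s_t|}g_{\pi_t}(\bar X-\bar\mu_{t-1}).$$

The two exponents in $R_t$ are $\theta(u_t-A_tK_ts_t)_1$ and $\theta(u_t)_2$, where the outer subscripts denote coordinates. Their absolute values are at most $2\theta r_t$ and $\theta r_t$. Hence $e^{2\theta|s_t|}|R_t|$ is at most $\theta e^{2r_t}$ for $t\ge2$, and at most $e^{2r_1}$ for $t=1$. It follows that, for every nonnegative function $\Lambda$ of $(\bar X,D,H)$,

$$\sum_j\mathbb E\int_{\mathcal H_{J,j}}|W_H|\,\Lambda\,dH\ \le\ \theta^{J-1}\,\mathbf E\Big[\Lambda\prod_{t\le J}e^{2r_t}\Big].\tag{9}$$

Fix $\theta=\min\{1/5,\,1/(eC_1)\}$. By (7)–(9) and Cauchy–Schwarz, the remainders in (6) have total $L^1$ norm at most $\theta^L(2C_1^{L+1})^{1/2}\le Ce^{-L}$.

We also discard the histories with $\sum_t|s_t|>L$. Taking $\Lambda=e^{-L}\prod_te^{r_t}$ in (9) bounds their total contribution by $e^{-L}\sum_J\theta^{J-1}C_1^J\le Ce^{-L}$.

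**Step 4: separating the copies.** For a fixed history, $R_t\varphi(s_t-u_t)$ is a function of $u_t$. It is a sum of at most two terms

$$\pm e^{-\theta(A_tK_ts_t)_1}\,e^{v\cdot u_t}\,\varphi(u_t-s_t),\qquad v\in\{(\theta,0),(\theta,\theta)\}.$$

We have $e^{v\cdot u}\varphi(u-s)=e^{v\cdot s+|v|^2/2}\varphi(u-s-v)$ and $\varphi(u)=(2\pi)^{-1}\int e^{\mathrm i\eta\cdot u}\varphi(\eta)\,d\eta$. Therefore

$$R_t\,\varphi(s_t-u_t)=\int e^{\mathrm i\eta_t\cdot A_tD}\,b_t(\eta_t)\,\varphi(\eta_t)\,d\eta_t,\qquad |b_t|\le e^{|s_t|},$$

where the function $b_t$ depends only on the history.

Put $(\omega^1,\omega^2)=\sum_tA_t^\top\eta_t$ and $\xi=-(\omega^1+\omega^2)$, and define

$$\Psi_a(y)=e^{\mathrm i\kappa\omega^a\cdot y}\prod_{t\le J}g_{\pi_t}(\kappa y-\mu_t^a)^{1/2}.$$

This is a gate monomial of order $J$. Since $X^1$ and $X^2$ are independent given $x$,

$$\mathbb E\Big[\prod_te^{\mathrm i\eta_t\cdot A_tD}Q^{\mu_t}_{\pi_t}\,\Big|\,x\Big]=e^{\mathrm i\xi\cdot x}\,P_\rho\Psi_1(x)\,P_\rho\Psi_2(x).$$

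Let $\nu_j$ be the image of $dH\prod_tb_t(\eta_t)\varphi(\eta_t)\,d\eta_t$, taken over the retained histories in $\bigcup_{J\le L}\mathcal H_{J,j}$. Taking conditional expectations in (6) proves (2).

**Step 5: mass and frequencies.** Fix $y$ and $s_1,\dots,s_J$. Apply (5), and then sum over $\pi_J,\pi_{J-1},\dots,\pi_1$ in this order. Each sum is a sum of probabilities, because $\mu_{t-1}$ does not depend on $\pi_t$ or later pairs. Thus

$$\sum_{\pi_1,\dots,\pi_J}|\Psi_a(y)|^2\le e^{2\theta\sum_t|s_t|}\le e^L .$$

We also have $\prod_t|b_t|\le e^L$. The region $\sum_t|s_t|\le L$ has volume at most $e^L(\int_{\mathbb R^2}e^{-|s|}ds)^J$. Summing over $J\le L$ proves (3).

Finally, discard the terms in which some $|\eta_t|$ exceeds $C_2\sqrt L$. We have $\|P_\rho\Psi_1P_\rho\Psi_2\|_1\le\|\Psi_1\|_2\|\Psi_2\|_2$, and $|\Psi_a|$ does not depend on the $\eta_t$. The computation just made therefore bounds the additional error by $e^{CL}Le^{-C_2^2L/2}$. This is at most $e^{-L}$ for a large absolute $C_2$. The remaining terms satisfy $|\xi|\le CL^{3/2}/\tau\le CBL^2$. ∎

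### C.2 Ridge Expansion

Define $\|f\|_\sharp=\mathbb E|f(x)|+\mathbb E|f(\sqrt2x)|$. This norm is additive on nonnegative functions.

**Lemma C.3.** Let $n\ge1$, let $\Psi$ be a gate monomial of order at most $2n$, and let $\dim V\le n+2$. For $0\le q\le n$,

$$\mathbb E\big[|\Psi(x)|\,|x_V|^q\big]\le(32nB^2)^{q/2}\,\|\Psi\|_\sharp .$$

*Proof.* Put $G=|\Psi|$. By Lemma A.1(a), $\log G$ is concave with Laplacian at least $-2nB^2$. Let $x^\star$ maximize $\log G(x)-|x|^2/2$. Then $G(x)\le G(x^\star)e^{x^\star\cdot(x-x^\star)}$, and a Gaussian shift gives

$$\mathbb E\big[Ge^{|x_V|^2/8}\big]\le G(x^\star)e^{-|x^\star|^2/2}\,\mathbb Ee^{|(x+x^\star)_V|^2/8}\le2^{\dim V/2}\,G(x^\star)e^{-|x^\star|^2/4}.$$

Let $z\sim\mathcal N(0,2I)$. The heat equation gives $\mathbb E\log G(x^\star+z)\ge\log G(x^\star)-2nB^2$. Another Gaussian shift and Jensen's inequality yield

$$\mathbb EG(z)=\mathbb E\big[G(x^\star+z)e^{-x^\star\cdot z/2-|x^\star|^2/4}\big]\ge G(x^\star)e^{-|x^\star|^2/4-2nB^2}.$$

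Together, these imply $\mathbb E[Ge^{|x_V|^2/8}]\le e^{4nB^2}\mathbb EG(z)$.

Take $R^2=32nB^2\ge4q$. The function $t^qe^{-t^2/8}$ decreases for $t\ge R$, so $t^q\le R^q(1+e^{(t^2-R^2)/8})$ for all $t\ge0$. Apply this with $t=|x_V|$. ∎

**Lemma C.4.** Let $p$ be a complex-valued homogeneous polynomial of degree $m$ on $\mathbb R^r$, with $|p|\le1$ on the unit sphere. Then $p(u)=\sum_ic_i(v_i\cdot u)^m$ for real unit vectors $v_i$, with $\sum_i|c_i|\le2^{2m+r+1}$.

*Proof.* It suffices to treat real $p$, at the cost of a factor $2$. Since $\langle q,v^{\otimes m}\rangle_F=q(v)$, the least value of $\sum_i|c_i|$ is the norm dual to the supremum norm on the sphere. If $|q|\le1$ on the sphere, (H3) gives

$$m!\,\|q\|_F^2\le\mathbb E|x|^{2m}=\prod_{i<m}(r+2i)\le2^{2m+r}m! .$$

Applying this to both $p$ and $q$ gives $\langle p,q\rangle_F\le2^{2m+r}$. ∎

**Lemma C.5.** Let $n\ge1$, and let $\Psi$ be a gate monomial of order $A\le n$. For every $m\le n$,

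$$\Pi_m\Psi=\sum_ic_i\,h_m(v_i\cdot x),\qquad |v_i|=1,\qquad \sum_i|c_i|\le(CB)^n\|\Psi\|_\sharp .$$

*Proof.* Let $w_{(i)}$ be the vector in the numerator of $G_i$. Say that a subspace $V$ *covers* $\Psi$ if it contains $\omega$ and $\sum_i\alpha_iw_{(i)}$. Write $G_{i,l}$ and $w_{i,l}$ for all the gates and vectors of the router of $G_i$. If $V$ covers $\Psi$, only the denominators of $\Psi$ vary along $V^\perp$. Hence

$$\partial_u\Psi=\partial_{u_V}\Psi-\sum_{i,l}\alpha_i\,\big((w_{i,l})_{V^\perp}\cdot u\big)\,G_{i,l}\Psi .\tag{10}$$

Each $G_{i,l}\Psi$ is a gate monomial of order $A+1$, covered by $V+\mathrm{span}(w_{i,l})$. Moreover,

$$\sum_{i,l}\alpha_i\,|G_{i,l}\Psi|=A\,|\Psi|.\tag{11}$$

Start from a covering space of dimension at most two and apply (10) $m$ times. Derivatives in fixed directions commute, so each $\partial_{u_V}$ can be left on the outside. At each step we either *stay*, keeping the current monomial and subspace, or *branch* to a pair $(i,l)$ and update both. This writes $\partial_u^m\Psi$ as a sum over paths $P$. A path with $s$ branchings contributes

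$$\pm\,\alpha_P\prod_{t=1}^s(w_t^\perp\cdot u)\ \prod_{t=1}^{m-s}\partial_{u_{V_t}}\Psi_P .$$

Here $\alpha_P>0$ is the product of the chosen coefficients $\alpha_i$, and $\Psi_P$ has order at most $2n$. All the vectors $w_t^\perp$ and subspaces $V_t$ lie in the final space $V_P$, which has dimension at most $m+2$. For each of the $\binom ms$ choices of branching times, (11) gives

$$\sum_P\alpha_P\|\Psi_P\|_\sharp=A(A+1)\cdots(A+s-1)\,\|\Psi\|_\sharp\le(2n)^s\|\Psi\|_\sharp .$$

The expectation of a path's contribution is a homogeneous polynomial of degree $m$ in $u_{V_P}$. We bound it for $|u|=1$. The vectors $w_t^\perp$ are mutually orthogonal and have norm at most $B$. The AM–GM inequality gives

$$\prod_{t\le s}|w_t^\perp\cdot u|\le B^ss^{-s/2},$$

with the convention $0^0=1$. By (H1) and Lemma C.3,

$$\Big|\mathbb E\prod_{t\le m-s}\partial_{u_{V_t}}\Psi_P\Big|\le\mathbb E\Big[|\Psi_P(x)|\big(|x_{V_P}|+|y_{V_P}|\big)^{m-s}\Big]\le(CB\sqrt n)^{m-s}\|\Psi_P\|_\sharp .$$

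Apply Lemma C.4 within each $V_P$ and sum over paths. We obtain $\mathbb E\,\partial_u^m\Psi=\sum_ic_i'(v_i\cdot u)^m$, where

$$\sum_i|c_i'|\le C^n\sum_{s=0}^m\binom ms(2nB)^ss^{-s/2}(CB\sqrt n)^{m-s}\,\|\Psi\|_\sharp\le(CB)^n\,n^{m/2}\,\|\Psi\|_\sharp .$$

The last step uses $(n/s)^s\le e^n$. The lemma now follows from (H2) and $n^m/m!\le e^n$. ∎

### C.3 Truncation

An *atom* is a function $e^{\mathrm i\xi\cdot x}h_m(v\cdot x)h_{m'}(v'\cdot x)$ with $|v|=|v'|=1$, $m,m'\le n$ and $|\xi|\le CBL^2$. A function has *mass at most $M$* if it is an $L^2$ limit of complex linear combinations of atoms whose coefficients have $\ell_1$ norm at most $M$.

**Lemma C.6.** Let $n=\lceil C_3B^2L\rceil$, for a large absolute constant $C_3$. There are functions $\hat g_1,\dots,\hat g_k$ of total mass at most $(CB)^{2n}$ such that $\sum_j\|g_j-\hat g_j\|_1\le Ce^{-L}$.

*Proof.* Define $\hat g_j$ by replacing each $P_\rho\Psi_a$ in (2) with $\sum_{m\le n}\rho^m\Pi_m\Psi_a$. Both functions have $L^2$ norm at most $\|\Psi_a\|_2$, and they differ by at most $\rho^n\|\Psi_a\|_2$. By Cauchy–Schwarz and (3), the total additional $L^1$ error is at most

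$$2\rho^n\sum_j\int\|\Psi_1\|_2\|\Psi_2\|_2\,d|\nu_j|\le2e^{-n\sigma^2/2}e^{CL}\le e^{-L}.$$

By Lemma C.5, the total mass is at most

$$(n+1)^2(CB)^{2n}\sum_j\int\|\Psi_1\|_\sharp\|\Psi_2\|_\sharp\,d|\nu_j| .$$

Since (3) holds pointwise, it can be integrated against both Gaussian laws in $\|\cdot\|_\sharp$. Cauchy–Schwarz then bounds the last sum by $4e^{CL}$. As $L\le n$, the extra factors are absorbed by enlarging $C$. ∎

### C.4 Sampling

**Lemma C.7.** Let $\delta\le e^{-n}$. Let $\Phi$ be the product of an atom with $|\xi|\le1/\delta$ and a clipped neuron $\min\{\mathrm{ReLU}(a\cdot x+b),R_0\}$, where $|a|+|b|\le1$ and $R_0>0$. The real and imaginary parts of $\Phi$ are each within $\delta$ in $L^2$ of a dense network of path norm at most $\delta^{-C}$.

*Proof.* Apart from the plane wave, $\Phi$ has three factors $\psi(z)$, each a function of a standard Gaussian projection $z$. By (H4), each satisfies $\|\psi\|_{12}\le C^n$ and $|\psi(z)|+|\psi'(z)|\le C\sqrt n\,e^{z^2/4}$.

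Multiply each factor by a trapezoid that equals $1$ on $[-R,R]$ and vanishes outside $[-R-1,R+1]$. By Hölder's inequality, this changes $\Phi$ by at most $C^ne^{-R^2/8}$ in $L^2$. The change is at most $\delta/3$ for $R^2=C\log(1/\delta)$.

The truncated factors and their derivatives have $L^2(\mathbb R)$ norm at most $\delta^{-C}$. By Plancherel and Cauchy–Schwarz, their Fourier transforms have $L^1$ norm at most $\delta^{-C}$, of which at most $\delta^{-C}\Omega^{-1/2}$ lies beyond frequency $\Omega$. The product is therefore uniformly within $\delta/3$ of a superposition of plane waves whose total coefficient and frequencies are at most $\delta^{-C}$.

Finally, a wave $\cos(\omega\cdot x+b')$ is approximated to any $L^2$ error $\delta'$ by piecewise linear interpolation along $\omega$ on a bounded uniform grid, extended by constants. This interpolant is a dense network of path norm polynomial in $1+|\omega|$ and $1/\delta'$. Take $\delta'=\delta^{C}$ with $C$ large enough, and approximate the superposition by a finite sum. ∎

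**Proof of Theorem 4.3.** Normalize the neurons of each expert so that $|a|+|b|=1$. Let $\tilde f_j$ be the expert with each neuron clipped at $R_0=1+2B+\log(4/\varepsilon)$. Then $|\tilde f_j|\le R_0$. A Gaussian shift and Lemma A.1(a) give

$$\mathbb E\big[g_j(x)\,(a\cdot x+b-R_0)_+\big]\le e^{b-R_0+|a|^2/2}\,\mathbb Eg_j(x+a)\le e^{1+2B-R_0}\,\mathbb Eg_j(x).$$

Summing over neurons and experts yields $\|F-\sum_jg_j\tilde f_j\|_1\le\varepsilon/4$.

Apply Lemma C.6 with $L=\lceil C\log(2B/\varepsilon)\rceil$, chosen so that $R_0\sum_j\|g_j-\hat g_j\|_1\le\varepsilon/4$. Then $\hat F=\mathrm{Re}\sum_j\hat g_j\tilde f_j$ satisfies $\|F-\hat F\|_1\le\varepsilon/2$.

Put $M=(CB)^{2n}$. Because each expert has path norm at most $1$, $\hat F$ is an $L^2$ limit of sums $\sum_i\mathrm{Re}(c_i\Phi_i)$. Here $c_i\in\mathbb C^{d'}$, $\sum_i|c_i|\le M$, and each $\Phi_i$ is an atom times a clipped neuron.

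Take $\delta=\varepsilon/(16M)$. With the constant in $M$ large enough, $\delta$ satisfies both hypotheses of Lemma C.7. That lemma gives a dense network within $\varepsilon/4$ of $\hat F$ in $L^2$, with path norm at most $M'=2M\delta^{-C}$. Lemma A.2 reduces its width to $\lceil(4M'/\varepsilon)^2\rceil$, at a further error of $\varepsilon/4$.

The resulting network has mean error at most $\varepsilon$. The logarithm of its size is

$$O\big(n\log2B+\log(1/\varepsilon)\big)=O\big(B^2\log(2B)\log(2B/\varepsilon)\big).\qquad∎$$
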